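# One Net Suffices: A Short Proof of the Corrected NeuralGW Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralGW is a neural predictor of the Gromov-Wasserstein distance between graphs. Its main theoretical guarantee is a uniform generalization bound, derived through contraction, matrix covering and an entropy integral. In this work, we replace these three tools with one net and one application of the Cauchy–Schwarz inequality. The original statement cannot be proved exactly as printed, because it is false: we give two examples in which it fails with probability one. We prove it with an explicit correction factor, and the examples show that neither the parameter count nor the Lipschitz constant in this factor can be dropped. When the factor is at most one and the printed logarithm is nonnegative, we recover the printed inequality verbatim. Our bound allows every layer to be trained, keeps the dependence on the observed graphs, and has no logarithm in its complexity term. The only result quoted in the proof is McDiarmid's inequality.

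## 1 Introduction

The Gromov-Wasserstein (GW) distance (Mémoli, 2011) compares two graphs without a given correspondence between their vertices. Each evaluation requires a non-convex optimization, so it is attractive to learn the distance from examples. The paper *Bridging Graph Worlds: Neural Approximation of Gromov-Wasserstein Distances*, cited below as [NGW], does this with a graph isomorphism network (GIN), a Transformer, a layer of maximum mean discrepancies (MMDs) and a multilayer perceptron (MLP). Its Theorem 1 bounds the gap between the error on the training pairs and the error on a fresh pair.

Bounds of this kind are usually obtained from covering numbers, either layer by layer (Bartlett et al., 2017; Wang & Fan, 2024) or in parameter space (Long & Sedghi, 2020). Both routes estimate covers at all scales and then integrate. However, a ball of parameters looks the same at every scale. We use this to bound an exponential moment by a multiple of its own square root, so that only one scale has to be examined. Our contributions are the following.

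- We give a short proof of a corrected and sharpened form of Theorem 1 of [NGW].
- We give explicit conditions under which the printed inequality follows, with its constants.
- We show that the printed inequality is false in general, so a correction is unavoidable.

Section 2 fixes the setting, and Section 3 presents the bound. Section 4 discusses earlier work, Section 5 presents the counterexamples, and Section 6 concludes. The whole proof of the bound is in Appendices A and B.

## 2 Preliminary Knowledge

### 2.1 The NeuralGW Model

All graphs are finite and have at least $n$ vertices. A graph $G$ has adjacency matrix $\boldsymbol A_G$ and positional encoding $\boldsymbol E_G$. The columns of $\boldsymbol E_G$ are the $d$ leading singular vectors of $\boldsymbol A_G$, scaled by the square roots of their singular values.

A branch of $K_1$ GIN layers receives $\boldsymbol A_G\boldsymbol E_G$, and a branch of $K_2$ Transformer layers receives $\boldsymbol E_G$. Thus, as in the analysis of [NGW], the first aggregation is part of the input. If it uses self-loops, they are included in the factor $\boldsymbol A_G$. The two outputs are concatenated into a matrix $\boldsymbol Z_\theta(G)$ with one row per vertex.

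Let $\varphi_s$ be the feature map of the kernel $\exp(-\gamma_s\|z-z'\|^2)$, and let $\mu_s(\boldsymbol Z)$ be the mean of $\varphi_s$ over the rows of $\boldsymbol Z$. The MMD layer (Gretton et al., 2012) and the prediction are

$$\boldsymbol\alpha(\boldsymbol Z,\boldsymbol Z')=\big(\|\mu_s(\boldsymbol Z)-\mu_s(\boldsymbol Z')\|\big)_{s=1}^S,\qquad f_\theta(G,G')=g_\theta\big(\boldsymbol\alpha(\boldsymbol Z_\theta(G),\boldsymbol Z_\theta(G'))\big),$$

where $g_\theta$ is an MLP with a ReLU output.

The Lipschitz constants of a GIN layer, a Transformer layer and the MLP are at most $L_{GIN}$, $L_{mha}$ and $L_{MLP}$, uniformly over weights and graphs. They refer to Frobenius norms, and are needed only on a ball about the origin containing the inputs that occur.

### 2.2 The Printed Bound

Let $G_1,\dots,G_N$ be i.i.d. graphs, with $N\ge2$. Assume that $f_\theta$ and the target $\mathrm{GWD}$ are at most $M$, and put $B=4M^2$. Both functions are symmetric and nonnegative, so the loss $\ell_\theta=(f_\theta-\mathrm{GWD})^2$ is symmetric with values in $[0,M^2]$. Define

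$$U_N(\theta)=\binom N2^{-1}\sum_{i<j}\ell_\theta(G_i,G_j),\qquad R(\theta)=\mathbb E\,\ell_\theta(G_1,G_2),\qquad \Delta=\sup_{\theta\in\Theta}|R(\theta)-U_N(\theta)|.$$

The size of the data is measured by

$$x(G)^2=L_{GIN}^{2K_1}\|\boldsymbol A_G\boldsymbol E_G\|_F^2+L_{mha}^{2K_2}\|\boldsymbol E_G\|_F^2,\qquad D^2=\sum_{i=1}^N x(G_i)^2 .$$

In the block notation of [NGW], $D^2=L_{GIN}^{2K_1}\|\boldsymbol{AE}\|_F^2+L_{mha}^{2K_2}\|\boldsymbol E\|_F^2$. Theorem 1 of [NGW] asserts that, with probability at least $1-\delta$,

$$\Delta\le 4M\psi\Big(1+\log\frac{4M}{\psi}\Big)+B\sqrt{\frac{8\log(2/\delta)}N},\tag{1}$$

where

$$\psi=\frac{12\,d\,D}{N}\sqrt{L_{MLP}\,C\log(2d^2)},\qquad C=4\sqrt{\frac{2S\max_s\gamma_s}{n}} .$$

The first term of (1) is read as $0$ when $\psi=0$.

### 2.3 Bounded Differences

We use McDiarmid's inequality (McDiarmid, 1989). Let $F$ be a function of $N$ independent random variables that changes by at most $c$ when any one of them is replaced. Then, with probability at least $1-\delta$,

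$$F\le \mathbb EF+c\sqrt{\tfrac N2\log(1/\delta)}.\tag{2}$$

## 3 The One-Net Framework

### 3.1 Motivation

The derivation of (1) in [NGW] has three problems that affect the statement.

- It covers one $d\times d$ matrix per branch and pushes this cover through the rest of the network. This is valid only if the rest is not trained.
- An $L$-Lipschitz map multiplies a log-covering bound $c/\varepsilon^2$ by $L^2$. The factor $L_{MLP}C$ is inserted without the square.
- If $\psi>4M$, the chosen cutoff lies outside the range of the entropy integral. The right side of (1) even tends to $-\infty$ as $\psi\to\infty$.

A valid statement must therefore say how the network depends on its trained weights, which [NGW] leaves unspecified.

### 3.2 Dependence on the Weights

Let $p$ be the number of trained parameters. We measure them from some network in the class, in any norm on $\mathbb R^p$, scaled so that

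$$0\in\Theta\subseteq\{\theta:\|\theta\|\le1\}.$$

Every bounded parameter set can be written in this way.

Call each layer, and also the MLP, a *module*. Give each module a nominal input size $r$. For layer $k$ of a branch with input $\boldsymbol X$ and layer constant $L$, set $r=L^{k-1}\|\boldsymbol X\|_F$. For the MLP, set $r=\frac C4(x(G)+x(G'))$. A module $T_\theta$ with Lipschitz bound $L$ has *sensitivity* $\kappa$ if

$$\|T_\theta(\boldsymbol H)-T_{\theta'}(\boldsymbol H)\|_F\le\kappa\,L\,r\,\|\theta-\theta'\|\tag{3}$$

for all $\theta,\theta'\in\Theta$, all graphs in the support, and all inputs $\boldsymbol H$ that occur for those graphs. Let $J$ be the larger of the two branch sums of sensitivities, plus the sensitivity of the MLP.

The number $J$ plays the role of the trained depth:

- A fixed module has $\kappa=0$.
- Consider a bias-free ReLU module with $j$ trained matrices and input norm at most $r$. If $L$ is the product of its spectral bounds and $\|\theta\|$ is the largest normalized spectral norm, then $\kappa=j$, as one sees by changing one matrix at a time.
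- On graphs of bounded size, any module that is locally Lipschitz in its input and weights has finite $\kappa$, provided $Lr>0$. This includes attention and trained biases.

**Proposition 1.** *For all $\theta,\theta'\in\Theta$,*

$$|f_\theta(G,G')-f_{\theta'}(G,G')|\le \tfrac14\,J\,L_{MLP}\,C\,\big(x(G)+x(G')\big)\,\|\theta-\theta'\| .$$

The proof is in Appendix A.

### 3.3 Generalization Error Bound

**Theorem 1** (Generalization bound). *Suppose $J<\infty$, and let*

$$\eta=\frac{J}{10\,d}\sqrt{\frac{p\,L_{MLP}\,C}{\log(2d^2)}} .$$

*For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta\le 20M\eta\psi+B\sqrt{\frac{2\log(2/\delta)}N},\qquad\text{where}\quad 20M\eta\psi=\frac{24\,MJ\sqrt p\,L_{MLP}\,C\,D}{N}.\tag{4}$$

*On the same event, (1) holds with $\psi$ replaced by any $\psi'\in[\eta\psi,4M]$. In particular, (1) holds as printed whenever $\eta\le1$ and $\psi\le4M$.*

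The proof is in Appendix B. We make three observations.

1. **The class covered in [NGW].** Suppose each branch multiplies its input by a trained $d\times d$ matrix of spectral norm at most one, and then applies fixed layers. Then $J=1$ and $p=2d^2$, so $\eta\le\sqrt{L_{MLP}C/34}$. In the range $\psi\le4M$, inequality (1) therefore holds verbatim if $L_{MLP}C\le34$. It holds for every value of $L_{MLP}C$ once the missing square is restored in $\psi$.
2. **Fully trained networks.** Inequality (4) requires no layer to be fixed and puts no restriction on $\psi$. Its complexity term contains neither logarithm of (1), and its confidence term is half as large.
3. **Risk minimizers.** If $\hat\theta$ minimizes $U_N$ and $\theta^*$ minimizes $R$, then $U_N(\hat\theta)-R(\theta^*)\le U_N(\theta^*)-R(\theta^*)\le\Delta$. Thus the consequence drawn in [NGW] carries over.

### 3.4 Comparison of the Proofs

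Table 1 lists the ingredients of the two arguments. We keep symmetrization and bounded differences. All remaining tools are replaced by Lemma 1 of Appendix B, which is proved from scratch in a few lines.

Table 1: Ingredients of the two proofs

| Step | [NGW] | This work |
|---|---|---|
| Dependent pairs | pairing and symmetrization | the same |
| Concentration | McDiarmid's inequality | the same |
| Squared loss | contraction principle | difference of two squares |
| Size of the class | matrix covering lemma, which rests on Maurey sparsification | one net of radius $1/2$ |
| Combining scales | Dudley's integral with an optimized cutoff | Cauchy–Schwarz |

## 4 Related Work

### 4.1 Generalization Bounds for Networks and Pairwise Losses

The closest earlier approach is that of Long & Sedghi (2020). Following Barron et al. (1999), they treat a network as a Lipschitz image of a finite-dimensional ball. They obtain the rate $\sqrt{p/N}$ from the entropy integral, for independent examples and a worst-case Lipschitz constant. We take this viewpoint, and the layer-by-layer perturbation behind Proposition 1, from them. Wang & Fan (2024) analyze a GIN followed by an MMD layer, using a Lipschitz estimate for the MMD and covers in the style of Bartlett et al. (2017). Vardi et al. (2022) show that spectral norms alone do not give width-independent bounds, a phenomenon that reappears in our second counterexample.

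The reduction of a U-statistic to disjoint pairs is due to Hoeffding (1963). Clémençon et al. (2008) combine it with symmetrization and bounded differences. The use of empirical Rademacher averages goes back to Koltchinskii (2001) and Bartlett & Mendelson (2002). These parts of our proof are standard.

### 4.2 Suprema of Rademacher Processes

Up to its constant, the estimate in Lemma 1 is a well-known consequence of chaining (Dudley, 1967). What we contribute is the short derivation, which folds the chain into one self-referential inequality. It is modelled on the net argument for operator norms, where the unknown also appears on both sides (Vershynin, 2018, Section 4.4). The vector-contraction inequality of Maurer (2016) also avoids entropy integrals, but it is tied to Euclidean norms. Lemma 1 applies to any norm, including the largest spectral norm of several matrices.

## 5 Counterexamples

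**Proposition 2.** *For every $\varepsilon>0$ and arbitrarily large $N$, there are a graph distribution and a NeuralGW class with $M=3$ and $J=1$ such that every sample satisfies*

$$\Delta\ge1\qquad\text{and}\qquad 0<\psi\le\varepsilon .$$

*In addition, one can arrange either (a) $p=d=1$, or (b) $d=3$ and $L_{MLP}C\le1$.*

The proof is in Appendix C. For fixed $\delta$, the right side of (1) is below $1$ when $\varepsilon$ is small and $N$ is large. Then (1) fails with probability one, even though $\psi\le4M$.

Case (a) has a single trained weight, and shows that $L_{MLP}C$ cannot be deleted from $\eta$. Case (b) shows that $p$ cannot be deleted either. In particular, restoring the missing square is not enough when later layers are trained.

## 6 Conclusion

The NeuralGW generalization bound is false as printed, but becomes true after an explicit correction. The corrected bound follows from symmetrization, bounded differences and a single net.

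One limitation is that (4) grows with the number of trained parameters. Proposition 2 shows that some such capacity term is needed, but we do not claim that $\eta$ is optimal. Additional norm constraints may give better bounds for very wide networks.

## A Proof for Proposition 1 (Dependence on the Weights)

*Proof.* Let $t=\|\theta-\theta'\|$. In a branch with input $\boldsymbol X$, let $e_k$ be the distance between the outputs of layer $k$ under $\theta$ and under $\theta'$. Then $e_0=0$, and (3) gives $e_k\le Le_{k-1}+\kappa_kL^k\|\boldsymbol X\|_F\,t$. Hence $e_K\le(\sum_k\kappa_k)L^K\|\boldsymbol X\|_F\,t$. If $J_0$ is the larger of the two branch sums, concatenation gives

$$\|\boldsymbol Z_\theta(G)-\boldsymbol Z_{\theta'}(G)\|_F\le J_0\,x(G)\,t .$$

Next, $\|\varphi_s(z)-\varphi_s(z')\|^2=2-2e^{-\gamma_s\|z-z'\|^2}\le2\gamma_s\|z-z'\|^2$. Averaging over the at least $n$ rows and using Cauchy–Schwarz, we see that $\mu_s$ is $\sqrt{2\gamma_s/n}$-Lipschitz. By the triangle inequality, $\boldsymbol\alpha$ therefore moves by at most $\frac C4J_0(x(G)+x(G'))\,t$.

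The MLP multiplies this by at most $L_{MLP}$. By (3), the change in its own weights adds at most $\kappa_{MLP}L_{MLP}\frac C4(x(G)+x(G'))\,t$. Since $J=J_0+\kappa_{MLP}$, the claim follows. $\square$

## B Proof of the Generalization Bound in Theorem 1

We need one lemma. Throughout, $\sigma$ is uniform on $\{-1,1\}^m$ and independent of everything else.

**Lemma 1** (One net). *Let $\Theta$ contain $0$ and lie in the unit ball of a norm on $\mathbb R^p$. If $v:\Theta\to\mathbb R^m$ satisfies $\|v(\theta)-v(\theta')\|_2\le\Lambda\|\theta-\theta'\|$, then*

$$\mathbb E\sup_{\theta\in\Theta}\langle\sigma,v(\theta)\rangle\le\Lambda\sqrt{32p}.$$

*Proof.* By subtracting $v(0)$ and rescaling, we may assume $v(0)=0$ and $\Lambda=\sqrt{2p}$. Let $\Gamma$ be the supremum of $\mathbb E\exp\sup_\theta\langle\sigma,v(\theta)\rangle$ over *all* such pairs $(\Theta,v)$, with $m$ and the norm fixed. It is finite, since $\Gamma\le e^{\sqrt{2pm}}$. By Jensen's inequality, it suffices to show $\Gamma\le e^{8p}$.

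Fix a pair $(\Theta,v)$. Let $\mathcal N\subseteq\Theta$ be a maximal set with pairwise distances greater than $1/2$. The balls of radius $1/4$ about its points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\le5^p$. For $c\in\mathcal N$, put

$$Y_c=\sup_{\theta\in\Theta,\ \|\theta-c\|\le1/2}\langle\sigma,v(\theta)-v(c)\rangle .$$

The map $u\mapsto2\big(v(c+u/2)-v(c)\big)$, on the set $\{u:\|u\|\le1,\ c+u/2\in\Theta\}$, is again one of the pairs defining $\Gamma$. Therefore $\mathbb Ee^{2Y_c}\le\Gamma$. Also,

$$\mathbb Ee^{2\langle\sigma,v(c)\rangle}=\prod_k\cosh(2v_k(c))\le e^{2\|v(c)\|_2^2}\le e^{4p}.$$

Every $\theta\in\Theta$ is within $1/2$ of some $c\in\mathcal N$, so Cauchy–Schwarz gives

$$\mathbb E\exp\sup_\theta\langle\sigma,v(\theta)\rangle\le\sum_{c\in\mathcal N}\mathbb E\big[e^{\langle\sigma,v(c)\rangle}e^{Y_c}\big]\le5^pe^{2p}\sqrt\Gamma .$$

Taking the supremum over pairs yields $\Gamma\le5^pe^{2p}\sqrt\Gamma$. Hence $\Gamma\le(25e^4)^p\le e^{8p}$. $\square$

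*Proof of Theorem 1.* Let $m=\lfloor N/2\rfloor\ge N/3$, and define

$$v(\theta)=\big(\ell_\theta(G_{2k-1},G_{2k})\big)_{k=1}^m,\qquad Q=\frac1m\mathbb E_\sigma\sup_\theta\langle\sigma,v(\theta)\rangle,\qquad F_\pm=\sup_\theta\,\pm\big(U_N(\theta)-R(\theta)\big).$$

**1) The Rademacher average.** Factoring a difference of squares gives $|\ell_\theta-\ell_{\theta'}|\le2M|f_\theta-f_{\theta'}|$. Moreover, $\sum_k(x(G_{2k-1})+x(G_{2k}))^2\le2D^2$. By Proposition 1, $v$ is therefore Lipschitz with $\Lambda=MJL_{MLP}CD/\sqrt2$. For every sample, Lemma 1 gives

$$Q\le\frac3N\Lambda\sqrt{32p}=\frac{12MJ\sqrt p\,L_{MLP}CD}{N}=10M\eta\psi .\tag{5}$$

**2) Symmetrization.** The statistic $U_N(\theta)$ is the average of $\frac1m\langle\mathbf 1,v(\theta)\rangle$ over all orderings of the sample, and all orderings have the same law. Also, $R(\theta)=\frac1m\mathbb E\langle\mathbf 1,v'(\theta)\rangle$, where $v'$ is built from an independent copy of the sample. Moving both averages outside the supremum gives

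$$\mathbb EF_\pm\le\frac1m\mathbb E\sup_\theta\langle\pm\mathbf 1,v(\theta)-v'(\theta)\rangle=\frac1m\mathbb E\sup_\theta\langle\sigma,v(\theta)-v'(\theta)\rangle\le2\,\mathbb EQ .$$

The equality holds because exchanging the $k$-th pair with its copy preserves the joint law and reverses the sign of the $k$-th coordinate of $v-v'$.

**3) Concentration.** Replacing one graph changes $N-1$ of the $\binom N2$ terms of $U_N$ and at most one coordinate of $v$, each by at most $M^2$. Thus $F_\pm-2Q$ changes by at most $2M^2/N+2M^2/m\le8M^2/N$. Its mean is at most $0$ by Step 2. Apply (2) to each sign with $\delta/2$. With probability at least $1-\delta$,

$$\Delta=\max(F_+,F_-)\le2Q+4M^2\sqrt{\frac{2\log(2/\delta)}N}.$$

Together with (5), this proves (4).

**4) The printed form.** The function $h(u)=4u(1+\log(4/u))$ increases on $[0,4]$. Since $\log80>4$, it satisfies $h(u)\ge20u$ for $u\le1/20$. For $\psi'\in[\eta\psi,4M]$, it follows that

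$$4M\psi'\Big(1+\log\frac{4M}{\psi'}\Big)=M^2h(\psi'/M)\ge\min\{20M\eta\psi,\;M^2\}.$$

As $\Delta\le M^2$ always holds, (4) implies (1) with $\psi'$ in place of $\psi$. $\square$

## C Proof for Proposition 2 (Counterexamples)

This appendix is not used in the proof of Theorem 1.

**The graphs.** The distribution is uniform on $2N$ graphs with $n$ vertices each. Every graph is a disjoint union of cliques of sizes $s_1>\dots>s_d\ge3$ and isolated vertices. Its $d$ leading singular values are the numbers $s_i-1$, and we take the nonnegative singular vectors. Column $i$ of $\boldsymbol E_G$ is then $\sqrt{(s_i-1)/s_i}$ times the indicator of clique $i$. So $0<\|\boldsymbol E_G\|_F^2\le n$, and the mean row of $\boldsymbol E_G$ is

$$u(G)=\tfrac1n\big(q(s_1),\dots,q(s_d)\big),\qquad q(s)=\sqrt{s(s-1)} .$$

Note that $q'\ge1$ and that $q(s)/s$ is increasing. The GW cost matrices in [NGW] are adjacency matrices, so $0\le\mathrm{GWD}\le1$.

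**The network.** Take $K_1=K_2=S=1$, with kernel parameter $\gamma$, and let the GIN layer be zero. The Transformer layer uses the attention operator of [NGW, Section 2.3] on all vertices, with zero skip, query and key matrices and the identity as value matrix. This replaces every row by $u(G)$, which is a $1$-Lipschitz operation. A scalar feed-forward ReLU network $\phi_\theta$ is then applied to each row. The MLP is the fixed function $g(\alpha)=\min\{3\alpha,3\}$ on $\alpha\ge0$. Thus $M=L_{MLP}=3$, and for $d\le3$,

$$0<\psi=O\big(L_{mha}\,(\gamma n)^{1/4}N^{-1/2}\big),\tag{6}$$

with an absolute implied constant.

**The gap.** In both cases below, $\phi_\theta(u(G))$ realizes every assignment of the values $0$ and $\gamma^{-1/2}$ to the $2N$ graphs. Given a sample, assign $0$ to a set of $N$ graphs containing it, and $\gamma^{-1/2}$ to the other $N$.

Within either half, the MMD is $0$ and $f_\theta=0$. Across the halves, the MMD is $\sqrt{2-2/e}>1$ and $f_\theta=3$. Hence $U_N(\theta)\le1$, while $R(\theta)\ge\frac12(3-1)^2=2$. This gives $\Delta\ge1$.

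**Case (a).** We adapt the classical example of the functions $\sin(\theta x)$ (Vapnik, 1995). Let $d=1$ and $n=9^{2N}$. For $1\le j\le2N$, graph $j$ has a clique of size $9^j$. The numbers $q_j=q(9^j)$ satisfy $q_1>2$ and $q_{j+1}\ge9q_j$.

On $[0,n]$, let $\chi$ be the $1$-periodic function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and interpolates linearly elsewhere. Outside $[0,n]$, let $\chi=0$. This is a $4$-Lipschitz ReLU network. Set

$$\phi_\theta(u)=\gamma^{-1/2}\chi(n\theta u),\qquad\theta\in[-1,1].$$

Then $p=1$, and (3) holds with $L_{mha}=4n\gamma^{-1/2}$ and $\kappa=1$.

Any subinterval of $[0,1]$ of length at least $2/q_j$ contains an interval of length $1/(4q_j)\ge2/q_{j+1}$ on which $\chi(\theta q_j)$ has a prescribed value in $\{0,1\}$. Starting from $[0,1]$ and nesting these intervals realizes every assignment. For fixed $N$, (6) gives $\psi=O(\gamma^{-1/4})$, which tends to $0$ as $\gamma\to\infty$.

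**Case (b).** Let $d=3$ and $\gamma=1$. For even $k$, put $n=9k$ and take all $2N=k^3$ triples with

$$k<s_3\le2k<s_2\le3k<s_1\le4k .$$

Since $q'\ge1$, their mean rows $u_1,\dots,u_{2N}$ are at least $1/n$ apart, and at least $1/n$ from the origin, in the maximum norm. Set

$$\phi_\theta(u)=\sum_{j=1}^{2N}\theta_j\max\{0,\,1-2n\|u-u_j\|_\infty\},\qquad\|\theta\|_\infty\le1 .$$

This is a ReLU network whose summands have supports with disjoint interiors. It is linear in $\theta$, is $2n\|\theta\|_\infty$-Lipschitz in $u$, and vanishes at $u=0$. Hence (3) holds with $L_{mha}=2n$ and $\kappa=1$.

Since $\phi_\theta(u_j)=\theta_j$, every assignment is realized. Finally, (6) gives $\psi=O(k^{5/4}k^{-3/2})=O(k^{-1/4})$, and $L_{MLP}C=12\sqrt{2/n}$. Both tend to $0$ as $k\to\infty$. $\square$
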